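# Relative Succinctness of Navigational Querying on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fletcher et al. compared the expressive power of the navigational fragments of the calculus of relations. They found that, for boolean queries without intersection, converse can be replaced by projection, and asked whether this can be done at polynomial cost. We show that it cannot, and we determine which inclusions in their Hasse diagrams admit polynomial-size translations. Size means syntax-tree size, and the vocabulary is fixed and has at least nine labels.

All inclusions for path queries are at most quadratic. An inclusion that holds only for boolean queries is polynomial exactly when the target language can express intersection, diversity and coprojection. Otherwise it costs $2^{\Theta(n)}$, except for one target language, where we prove a lower bound of $2^{\Omega(\sqrt n)}$. The lower bounds hold on finite graphs.

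## 1 Introduction

Navigational query languages build binary relations from the edge relations of a graph. Fletcher, Gyssens, Leinders, Surinx, Van den Bussche, Van Gucht, Vansummeren and Wu [5] ordered a large family of these languages by expressive power. They did so for path queries, which return a relation, and for boolean queries, which test it for nonemptiness.

One phenomenon accounts for the whole difference between the two orders: in a boolean query without intersection or difference, converse can be traded for projection. The translation is exponential, because it copies the rest of the query at every union. Remark 4.5 of [5] asks whether a polynomial translation exists.

We answer this question and the corresponding question for every other inclusion. Ten converse-free fragments can express projection. Over a fixed vocabulary of at least nine labels, the worst-case cost of eliminating converse from an intersection-free boolean query of size $n$ is as follows.

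| Target language | Cost |
|---|---|
| $\mathcal N(\pi)$, $\mathcal N(di,\pi)$, $\mathcal N(\cap,\pi)$, $\mathcal N(\cap,di)$ | $2^{\Theta(n)}$ |
| $\mathcal N(\bar\pi)$, $\mathcal N(di,\bar\pi)$, $\mathcal N(\cap,\bar\pi)$ | $2^{\Theta(n)}$ |
| $\mathcal N(-,\pi)$ | between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ |
| $\mathcal N(\cap,di,\bar\pi)$, $\mathcal N(-,di)$ | $n^{O(1)}$ |

In particular, the translation of [5] is optimal, up to the constant in the exponent, for all four of its target languages.

The last row was less expected. Intersection, diversity and coprojection together make the elimination polynomial, although no two of them suffice. With all three, a single binary relation can serve as a bank of registers, and each update mentions that relation only once. The lower bounds must exclude such encodings. For the languages with negation, we use graphs made of nested regions, in which a subexpression can reach many subregions only by repeatedly combining two subexpressions that have already come equally far.

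The closest earlier results concern modal logic. French, van der Hoek, Iliev and Kooi [6] proved that a modality for the union of two relations gives exponential savings. Schnoor [11] extended this to further families of modalities. These bounds do not apply here, since our target languages have arbitrary unions of paths in either direction, with nested tests, and need only preserve nonemptiness.

Remark 4.5 of [5] also asks about translating three-variable logic into the calculus of relations. That question was settled by Uezato and Nakamura [12], following Nakamura's result for the existential fragment [8]. Like them, we compare a reference graph with many small modifications of it. Their bounds hold even when subexpressions are shared, whereas converse elimination is linear with sharing (compare the semi-join rewritings of [7]). Our arguments must therefore use the tree structure of expressions.

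We use several standard ideas: formula-size games [1], register programs [3], formula balancing [4], partition refinement [10] with definably ordered classes [2], and finite covers obtained from groups [9].

Section 2 fixes notation, and Section 3 sets up the lower-bound tools. Section 4 proves the four technical results. Sections 5 and 6 give the classifications for path queries and boolean queries, and Section 7 lists open questions.

## 2 Preliminaries

Fix a finite set $\Lambda$ of labels. A *graph* assigns a binary relation to each label. Its node set $V$ is its active domain.

The language $\mathcal N$ is generated from the labels, $\emptyset$ and $id$ by union and composition. The language $\mathcal N(F)$ adds a set $F$ of features, chosen from:

- converse ${}^{-1}$, intersection $\cap$ and difference $-$;
- diversity $di=V^2-id$;
- the projections $\pi_1(e)=\{(x,x)\mid\exists y\,(x,y)\in e\}$ and $\pi_2(e)=\{(y,y)\mid\exists x\,(x,y)\in e\}$;
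- the coprojections $\bar\pi_i(e)=id-\pi_i(e)$.

We abbreviate $id\cup di$ by $U$. The *size* $|e|$ is the number of nodes in the syntax tree of $e$. Two expressions are *path equivalent* if they have the same value on every graph. They are *boolean equivalent* if they are nonempty on the same graphs. The resulting orders on languages are $\le^{\rm path}$ and $\le^{\rm bool}$.

The *cost* of an inclusion maps $n$ to the least $m$ such that every source expression of size at most $n$ has an equivalent target expression of size at most $m$.

Let $\overline F$ be the closure of $F$ under the following rules: each of $\{\bar\pi\}$, $\{\cap,di\}$ and $\{\cap,{}^{-1}\}$ yields $\pi$; $\{-,\pi\}$ yields $\bar\pi$; and $\{-\}$ yields $\cap$.

**Theorem 2.1** ([5, Theorems 5.2 and 6.1]). *We have $\mathcal N(F_1)\le^{\rm path}\mathcal N(F_2)$ if and only if $F_1\subseteq\overline{F_2}$. When this fails, $\mathcal N(F_1)\le^{\rm bool}\mathcal N(F_2)$ holds if and only if*
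$$
{}^{-1}\in F_1\subseteq\{{}^{-1},di,\pi,\bar\pi\}
\quad\text{and}\quad
(F_1-\{{}^{-1}\})\cup\{\pi\}\subseteq\overline{F_2}.
$$

We identify a set $X$ of nodes with the identity relation on $X$, and write $X\cdot e=\pi_2(X\circ e)$ for its image under $e$. Once converse has been pushed down to the labels, it can be eliminated from $id\cdot e$, and recursively from nested projections and coprojections, by
$$
X\cdot R^{-1}=\pi_1(R\circ X),\qquad
X\cdot(e\circ f)=(X\cdot e)\cdot f,\qquad
X\cdot(e\cup f)=X\cdot e\cup X\cdot f .
$$
This gives the bound $2^{O(n)}$ of [5, Remark 4.5] for the inclusions of the second kind. Logarithms are to base 2.

## 3 Tools to establish lower bounds

### 3.1 The hard queries

We use nine labels $A_1,A_2,B_1,B_2,C_1,C_2,D,S,M$. Any further labels denote empty relations. For $n\ge1$, put
$$
f_n=S\circ\big((A_1\circ B_1^{-1}\circ C_1\ \cup\ A_2\circ B_2^{-1}\circ C_2)\circ D^{-1}\big)^n,
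$$
$$
e_n=f_n\circ M\circ f_n^{-1},\qquad e_n'=f_n\circ M .
$$
These expressions belong to $\mathcal N({}^{-1})$ and have size $O(n)$.

The *letters* are $a_i=A_i$, $b_i=B_i^{-1}$, $c_i=C_i$ and $d=D^{-1}$. We write $\alpha\to_\sigma\beta$ if $(\alpha,\beta)$ belongs to the letter $\sigma$, and we describe graphs in this notation.

The *phase graph* has six vertices, called *phases*. It consists of two paths $a_1b_1c_1$ and $a_2b_2c_2$ from phase 0 to phase 3, and an edge $d$ from 3 to 0. A word is *legal* if it labels a walk in the phase graph. In a legal word, plain and inverted letters alternate.

Let $W$ be the set of legal words of length at most $4n$ that start in phase 0. Those of length $4n$ are *full*, and there are $2^n$ of them. The phase of $x\in W$ is the phase in which it ends. We write $x^-$ for $x$ without its last letter, and $\preceq$ for the prefix order.

### 3.2 Gate trees

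A *track* is a sequence of nodes $z_0,\dots,z_k$, with $k\ge0$, in which each step carries a label or the symbol $U$. A $U$-step may join any two nodes. The labelled steps either all follow edges or all run against them. This choice is the *orientation* of the track.

A step from $\alpha$ to $\beta$ is *forward* if it uses $\alpha\to_\sigma\beta$, and *backward* if it uses $\beta\to_\sigma\alpha$. In one orientation the plain letters are forward and the inverted letters backward. In the other orientation these roles are exchanged.

A *gate tree* is a finite rooted tree whose vertices are called *gates*. Each gate $\psi$ has an orientation and a rule for accepting tracks of that orientation. On a graph, its value $Y(\psi)$ is the set of last nodes of accepted tracks. The rule sees only the symbols on the steps and, for each position, which children's values contain the node there. For each child, the rule is monotone or antitone in these memberships.

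The tree is *simple* if, for each accepted track and each child, there is one position such that changing that child's memberships at the other positions preserves acceptance.

**Lemma 3.1.** *Let $e$ belong to $\mathcal N(di,\pi,\bar\pi)$ or $\mathcal N(-,\cap,\pi,\bar\pi)$, and be boolean equivalent on finite graphs to $e_0\in\mathcal N({}^{-1})$. There is a tree of at most $|e|+1$ gates whose root has a nonempty value on a finite graph $G$ exactly when $e_0(G)\neq\emptyset$. If $e$ does not use difference, the tree is simple.*

*Proof.* Make a gate of every occurrence of $\pi_i(f)$ or $\bar\pi_i(f)$ in $\pi_2(e)$. Its children are the outermost such occurrences in $f$.

Read $f$ as an acceptance rule. A label is one step, $di$ is a $U$-step, and $id$ accepts the tracks of length zero. A child $\chi$ accepts a track of length zero inside $Y(\chi)$, or outside $Y(\chi)$ if it is a coprojection. Composition is concatenation, and the set operations keep their meaning. For $i=1$, reverse the tracks. Each child occurs only once in $f$, so the monotonicity and simplicity claims follow by induction on $f$.

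Given $G$, choose a nontrivial finite group $\Gamma$ and an element $g_t$ for each edge $t$, such that distinct sequences of at most $|e|$ edges have distinct products. This is possible because free groups are residually finite. Let $\widetilde G$ have node set $V\times\Gamma$, with an $R$-edge from $(\alpha,h)$ to $(\beta,hg_t)$ for each $R$-edge $t$ from $\alpha$ to $\beta$. Two-way walks project and lift, so $e_0$ is nonempty on $\widetilde G$ exactly when it is nonempty on $G$.

We claim that each $\pi_i(f)$ has the value $Y(\psi)\times\Gamma$ on $\widetilde G$, where $\psi$ is its gate. In the first language, induction shows that every pair in $f(\widetilde G)$ projects to the ends of an accepted track, and that every accepted track lifts from any node above either end. Here $|\Gamma|\ge2$ takes care of $di$.

In the second language, a pair belongs to $f(\widetilde G)$ exactly when it is joined by a directed walk whose projection is accepted. The induction passes through $\cap$ and $-$ because a directed walk of length at most $|e|$ in $\widetilde G$ is determined by its ends. ∎

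A *literal* of $\psi$ is $Y(\psi)$ or its complement. A gate is *live* on a node set $K$ if its value contains some but not all nodes of $K$. It *forks* on $K$ if at least two of its children are live on $K$.

Suppose $\psi$ does not fork on $K$. We write $Y'$ for the literal of its live child in which acceptance is monotone, and put $Y'=\emptyset$ if no child is live. We constantly use the following principle.

> If some nodes of $K$ in an accepted track are replaced by nodes of $K$, and the resulting track is rejected, then a node in $Y'$ was replaced by a node outside $Y'$.

Call $K$ *serial* if, for every label on an edge inside $K$, every node of $K$ has a predecessor and a successor in $K$. A step is *uniform* on $K$ if it could have led to any node of $K$. A track is *free* in $K$ if it stays in $K$ from some position on, and that position is either initial or reached by a step uniform on $K$. If $K$ is serial, the end of a free track can be moved to any node of $K$ by changes inside $K$.

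## 4 The cost of eliminating converse

This section proves one upper bound and three lower bounds. In the lower bounds, equivalence is required only on finite graphs.

**Proposition 4.1.** *For every fixed $\Lambda$ and every $e\in\mathcal N({}^{-1},di,\pi,\bar\pi)$, the expression $\pi_2(e)$ is path equivalent to an expression in $\mathcal N(\cap,di,\bar\pi)$ of size $|e|^{O(1)}$.*

**Proposition 4.2.** *Every expression in $\mathcal N(\cap,di,\pi)$ that is boolean equivalent to $e_n$ contains at least $2^n$ occurrences of $S$.*

**Proposition 4.3.** *Every expression in $\mathcal N(di,\pi,\bar\pi)$ or $\mathcal N(\cap,\pi,\bar\pi)$ that is boolean equivalent to $e_n$ has size $\Omega(2^{n/18})$.*

**Proposition 4.4.** *Every expression in $\mathcal N(-,\cap,\pi,\bar\pi)$ that is boolean equivalent to $e_n'$ has size $2^{\Omega(\sqrt n)}$.*

### 4.1 Proof of Proposition 4.1

The target language has the boolean operations on node sets, the projections, and the products $X\times Y=X\circ U\circ Y$. We may assume that $e$ applies converse only to labels, and we count $R^{-1}$ as a leaf. We may also assume that $e$ uses only second projections and coprojections, which we call *tests*.

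We first try to divide the graph into logarithmically many nonempty sets.

**Lemma 4.5.** *For each $k\ge2$ there are expressions $K_1,\dots,K_k\in\mathcal N(\cap,di,\bar\pi)$ of size $2^{O(k)}$ that define disjoint sets covering $V$. On every graph, either all these sets are nonempty, or $K_k$ is empty and every $K_i\cdot R$ and $K_i\cdot R^{-1}$ is a union of some of them.*

*Proof.* We maintain an equivalence relation $E$, a relation $L$ that strictly orders its classes, and a union $Q$ of classes. Initially $E=U$, $L=\emptyset$ and $Q=V$.

A round takes the first class of $Q$, namely $C=Q\circ\bar\pi_2(Q\circ L)$, and removes it from $Q$. Then, for each of the $2|\Lambda|$ sets $Y=C\cdot R^{\pm1}$, with complement $Y^c$, it performs
$$
N:=E\cap(Y\times Y^c),\qquad L:=L\cup N,\qquad Q:=Q\cup\pi_1(N)\cup\pi_2(N),
$$
$$
E:=E\cap(Y\times Y\ \cup\ Y^c\times Y^c).
$$
After each round, the images of every class outside $Q$ are unions of classes. Each round multiplies expression sizes by at most a constant.

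Run $2k$ rounds. A round with $Q\ne\emptyset$ removes one class from $Q$, and each split adds at most two. So if fewer than $k$ classes result, $Q$ is empty. Put $K_i=\pi_2(L^{i-1})\circ\bar\pi_2(L^i)$ for $i<k$, and $K_k=\pi_2(L^{k-1})$. ∎

If $K_k$ is empty, replace each $R^{-1}$ in $e$ by
$$
\bigcup_{i,j}K_i\circ U\circ K_j\circ R\circ K_i\circ U\circ K_j .
$$
Each $K_i$ has the same image under this relation as under $R^{-1}$. Moreover, $X\cdot di$ is always $\emptyset$, $V$ or the complement of $X$. By induction, every subexpression maps unions of the $K_i$ to such unions, and the replacement does not change these images. Hence it preserves $\pi_2(e)$.

When all the $K_i$ are nonempty, we use programs with registers $X_1,\dots,X_r$ that hold node sets. There are three kinds of instruction:

1. assign to a register the union of zero or more registers;
2. $X_i:=X_i\cap T$, where the test $T$ is computed by a separate program;
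3. $X_i:=X_i\cdot f$, where $f$ is $R$, $R^{-1}$ or $di$.

**Lemma 4.6.** *If $|e|\le n$, the assignment $X_1:=X_1\cdot e$ can be performed with $O(\log(n+1))$ registers per program and $O(n^5)$ instructions. The count includes the program of each test every time that test is used.*

*Proof.* We balance $e$ as in [4]. Leaves are immediate, so let $|e|=n\ge2$. Descend from the root through unions and compositions, entering an operand of size greater than $n/2$ as long as possible. We stop at a subexpression $f$ that is either a test or has two operands of size at most $n/2$. Put $m=n-|f|+1\le 2n/3$.

By distributivity, $e$ is equivalent to $g\circ f\circ h\cup e_0$. Here $g$ and $h$ are the compositions of the left and right factors passed during the descent, and $e_0$ is $e$ with this occurrence of $f$ replaced by $\emptyset$. All three have size at most $m$.

Recursively construct programs for $g$, $h$, $e_0$ and the operands of $f$. Combining them takes two more registers and a bounded number of instructions. Tests have their own registers, so the register bound follows.

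Up to a constant factor, the instruction count is bounded by a function $t$ with $t(1)=1$ that satisfies one of
$$
t(n)\le t(n-m)+3t(m)+1,\qquad t(n)\le5\,t(\lfloor 2n/3\rfloor)+1 .
$$
Both preserve $t(n)\le n^5$, because $4(2/3)^4<1$ and $6(2/3)^5<1$. ∎

Let $r=O(\log(|e|+1))$ be large enough to leave three spare registers, and take $k=4r$. Rename the sets of Lemma 4.5 as $K_{i,a}$, with $1\le i\le r$ and $a\in\mathbb Z_4$. Put $V_{a+1}=\bigcup_iK_{i,a}$. We represent the registers by the relation
$$
Z=\bigcup_{i,a}K_{i,a}\times(X_i\cap V_a).
$$

**Lemma 4.7.** *Suppose all $K_{i,a}$ are nonempty. The effect of each instruction is given by an expression of $\mathcal N(\cap,di,\bar\pi)$ that contains $Z$ once, contains the instruction's test at most once, and otherwise has size $2^{O(r)}$.*

*Proof.* For the first kind, compose on the left with the union of all $K_{j,a}\times K_{i,a}$ such that the old $X_i$ contributes to the new $X_j$. For the second kind, put $K=\bigcup_aK_{i,a}$ and intersect with $K^c\times V\cup K\times T$.

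For the third kind, call $(i,a)$ a *cell*, with content $X=X_i\cap V_a$ and marker $K=K_{i,a}$. We let a cell be stored either *flat*, as $K\times X$ in the slot $K\times V_a$, or *upright*, as $X\times K$ in the slot $V_a\times K$. All slots are disjoint. Each lies in a block $V_b\times V_c$ with $b-c$ odd.

To turn a flat cell upright, let $\Phi$ be the union of the current slots of the other cells, and compute
$$
Z_1=\big((id\cup V_a\times K)\circ Z\big)\cap(\Phi\cup V_a),
$$
$$
Z_2=\big(Z_1\circ(id\cup V_a\times K)\big)\cap(\Phi\cup V_a\times K).
$$
The first composition adds pairs only in blocks with $b-c$ even. The added pairs on the diagonal are exactly $X$. So $Z_1$ consists of the other cells and the diagonal $X$. The second composition turns this diagonal into $X\times K$. Everything else it adds is again in even blocks and is removed. The transposed construction turns an upright cell flat.

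Next we move $(X\cdot f)\cap V_b$ from cell $(i,a)$ into an empty register $j$. Suppose first that $f$ is $R$ or $di$. Turn upright all cells $(l,a)$ with $l\notin\{i,j\}$. Now only $(i,a)$ has pairs with second component in $V_a$, or with first component in $K_{i,a}$. Therefore
$$
(K_{i,a}^c\ \cup\ K_{j,b}\times K_{i,a})\circ Z\circ(V_a^c\ \cup\ V_a\circ f\circ V_b)
$$
performs the move and preserves the remaining cells. Then turn all cells flat again.

For $f=R^{-1}$, first turn all cells upright, apply the transposed construction, and turn them flat again. This composes on the left with $V_a^c\cup V_b\circ R\circ V_a$, so it needs no converse.

Finally, for each of the sixteen pairs $(a,b)$, apply the move to a fresh copy of $X_i$, and accumulate the results in a spare register. Every operation used contains the preceding relation once. ∎

To compute $\pi_2(e)$, start with $X_1=V$, run the program of Lemma 4.6, clear the other registers and take $\pi_2(Z)$. Tests are computed in the same way and complemented where necessary. By Lemma 4.7 the sizes of the instructions add up, giving $|e|^5\,2^{O(r)}=|e|^{O(1)}$.

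Guard this expression by $\pi_2(K_k\circ U)$, guard the expression for empty $K_k$ by $\bar\pi_2(K_k\circ U)$, and take their union. This proves Proposition 4.1. ∎

### 4.2 Proof of Proposition 4.2

Let $e\in\mathcal N(\cap,di,\pi)$ be boolean equivalent to $e_n$. Eliminate projections by $\pi_1(f)=(f\circ U)\cap id$ and $\pi_2(f)=(U\circ f)\cap id$, and replace $e$ by $U\circ e\circ U$. This does not change the number of occurrences of $S$.

**The graphs.** The *state* of $x\in W$ consists of its length and its phase. There is a $\sigma$-transition from the state of $x$ to the state of $x\sigma$. For each letter, a state has at most one incoming and one outgoing transition.

The *colours* are the states and an extra colour $\top$. The graph $G$ has three nodes of each colour. It has all edges, including loops, except the following:

- $S$-edges into the initial state;
- $M$-edges with neither end in the final state;
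- edges $\alpha\to_\sigma\beta$ where a $\sigma$-transition enters the colour of $\beta$ from a state other than the colour of $\alpha$.

By induction, no walk spelling $Sx$ ends in the state of $x$. Thus $e_n(G)=\emptyset$.

For a full word $w$, let $G_w$ be the simple path spelling $S\,w\,M\,w^{-1}S^{-1}$. On either half, the node reached by $Sx$ has *index* $|x|$ and the state of $x$. A *link* is a nonempty directed path of $G_w$ without $S$-edges. Every link is a single edge, except for one link labelled $MD$.

**The game.** A *pebble* is a pair $(\alpha,\alpha')$ of nodes of $G_w$ and $G$. It is *marked* if the colour of $\alpha'$ is the state of $\alpha$. A left pebble $(\alpha,\alpha')$ and a right pebble $(\beta,\beta')$ are *consistent* if $\alpha=\beta\Leftrightarrow\alpha'=\beta'$, and every link from $\alpha$ to $\beta$ is matched by an equally labelled path from $\alpha'$ to $\beta'$.

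A *position* consists of an occurrence $f$ of a subexpression of $e$ and two consistent pebbles with $(\alpha,\beta)\in f(G_w)$ and $(\alpha',\beta')\notin f(G)$.

At a union or intersection, the same pebbles give a position at an operand. At a composition, choose a witness $\gamma$ in $G_w$. If $\gamma\in\{\alpha,\beta\}$, reuse that pebble. Otherwise call the move *proper*, and choose $\gamma'\notin\{\alpha',\beta'\}$ making both new pairs consistent, with colour $\top$ if possible. One of the two pairs then gives a position at an operand.

Such a $\gamma'$ exists. If both new pairs are linked, they form the link $MD$, and consistency supplies a colour. If at most one is linked, the edge rules supply a colour. The rules also show:

> (∗) If a new pebble has a colour other than $\top$, then either it is marked and has index at least $4n-1$, or its colour is forced by a pebble, not coloured $\top$, on its neighbour of the next higher index. In the latter case it is marked exactly when that pebble is.

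There is a position without marked pebbles at the root. For each $w$, choose such a position at a lowest possible occurrence, and play from it to a leaf. By consistency, that leaf is $S$, and there is a marked pebble of index 0.

By (∗), this pebble arises from marked pebbles $p_{4n-1},\dots,p_0$, where $p_i$ has index $i$ and forces $p_{i-1}$. We claim that, for $1\le i\le4n-2$, some proper move is made while both pebbles belong to $\{p_i,p_{i+1}\}$. This move comes after $p_i$ is placed and no later than the placing of $p_{i-1}$. We call it the *$i$-th turn*.

Suppose both edges at the node of $p_i$ point towards it; the other case is symmetric. Then $p_{i+1}$ is the left pebble when it forces $p_i$, and $p_i$ is the right pebble when it forces $p_{i-1}$. When $p_i$ first becomes the right pebble, the pair is $(p_{i+1},p_i)$ or $(p_i,p_i)$. The next proper move proves the claim.

By (∗), from the $(4n-2)$-th turn onwards every pebble is marked or coloured $\top$.

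**Different words reach different leaves.** Suppose the plays for $w\ne w'$ end at the same leaf. By symmetry, assume that the $(4n-2)$-th turn of $w'$ is not below that of $w$. Choose $i\equiv1\pmod4$ at which the words differ.

Let the $i$-th turn of $w$ take place at $f\circ g$, with nodes $\alpha,\beta$ and witness $\gamma$. The play for $w'$ passes this occurrence with a pair $(\alpha',\beta')\notin(f\circ g)(G)$ whose colours are $\top$ or states of $w'$. The states of $w$ at indices $i$ and $i+1$ are not states of $w'$. So $(\alpha,\alpha')$ and $(\beta,\beta')$ are unmarked pebbles for $w$.

At most one of $(\alpha,\gamma)$ and $(\gamma,\beta)$ is linked, and such a link is a single letter. We can therefore place an unmarked pebble on $\gamma$ that is consistent with each of these two pebbles. This gives a position for $w$ without marked pebbles at $f$ or at $g$, contradicting the choice of the starting position.

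Hence the $2^n$ full words reach distinct occurrences of $S$. ∎

### 4.3 Proof of Proposition 4.3

By Lemma 3.1, it suffices to bound the number $s$ of gates in a simple gate tree for $e_n$.

**The graph.** For each $x\in W$, the graph $G$ has a node $\bot_x$ and a *fibre* of nodes $(x,Z)$, one for each set $Z$ of proper extensions of $x$ in $W$. The *cone* $K_x$ consists of $\bot_y$ and the fibre of $y$, for all $y\succeq x$. The edges are:

1. $\bot_x\to_\sigma\beta$ for all letters $\sigma$ and all $\beta\in K_x$, and $M$-edges in both directions between $\bot_x$ and every such $\beta$;
2. $(x,Z)\to_\sigma\beta$ for all $\beta\in K_x$, if $x\sigma\notin W$;
3. $(x,Z)\to_\sigma(x\sigma,Z')$, if $Z'\subseteq Z$;
4. $(x,Z)\to_\sigma\beta$ for all $\beta\in K_{x\sigma}$, if $x\sigma\in Z$;
5. an $S$-loop at $(\varepsilon,\emptyset)$.

A walk spelling $Sx$ ends at $(x,\emptyset)$. Hence $e_n$ is false on $G$, and becomes true if we add an $M$-loop at $(w,\emptyset)$ for a full word $w$.

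It follows that *for every full $w$, some gate is live on $K_w$.* Suppose not, and consider a track using the new loop. In each maximal stretch inside $K_w=\{\bot_w,(w,\emptyset)\}$, replace all nodes by $\bot_w$, except the first if $d$ is forward and the last if $d$ is backward. The result is a track of $G$, since the outside neighbours of the two nodes differ only in their $d$-predecessors. By induction over the gates, the new loop changes no value. This is a contradiction.

For $x\ne\varepsilon$, the cone $K_x$ is serial, and the edge rules give three facts.

- **(F1)** Every step entering $K_x$ from outside is uniform on $K_x$, unless it follows an edge of type 3 forward from the fibre of $x^-$.
- **(F2)** If the last letter of $x$ is backward, every step into the fibre of $x$ is uniform on that fibre.
- **(F3)** Every track ending in a cone $K_{x\sigma}$ is free in $K_x$.

For (F3), suppose the last entry into $K_x$ is not uniform. Then the last letter of $x$ is forward, so the letters extending $x$ are backward. The first step into a smaller cone must then be of type 1 or 2, or a $U$-step. It is therefore uniform on $K_x$.

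For $x\prec g$, say that a set $X$ *carries $g$ at $x$* if, for some $Z$, it contains $(x,Z)$ but not $(x,Z\cup\{g\})$.

**Lemma 4.8.** *Let $|x|\ge3$ and $y=x^{--}$, and suppose $\psi$ does not fork on $K_y$.*

*(a) If $\psi$ is live on $K_x$ and no child is, then $Y'$ carries $x$ at $x^-$.*

*(b) Suppose a literal $X$ of $\psi$ carries $g$ at $x$, and no child is live on $K_g$. Let $X'=Y'$ if $X=Y(\psi)$, and let $X'$ be the complement of $Y'$ otherwise. One of the following holds.*

- *Stay: $X'$ carries $g$ at $x$.*
- *Advance: $X=Y(\psi)$, $x=x^-\sigma$, and $X'$ carries $g$ at $x^-$. Moreover, $Y(\psi)$ contains all $\sigma$-successors of $Y'\cap K_y$.*
- *Retreat: $X\ne Y(\psi)$, and $X'$ carries $g$ at some $x\sigma$. Moreover, $Y(\psi)$ contains all $\sigma$-predecessors in $K_y$ of $Y'\cap K_y$.*

*Proof.* (a) An accepted track ending in $K_x$ is not free there. By (F1), it last enters from some $(x^-,Z)$. By (F2), we can replace this node by $(x^-,Z\cup\{x\})$. The new track is free in $K_x$, so it is rejected. The replacement principle gives the claim.

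(b) Let $p=(x,Z)\in X$ and $q=(x,Z\cup\{g\})\notin X$.

Suppose $X=Y(\psi)$, and take an accepted track to $p$. If its last node can be replaced by $q$, we have a stay. Otherwise its last step is a forward edge of type 3 from some $(x^-,Z')$. Using (F2), add $g$ to the sets in both of the last two nodes. The new track is rejected.

By simplicity, just one position matters for the live child, and it must be one of these two. If it is the last, we have a stay. Otherwise $Y'$ carries $g$ at $x^-$. By (F3), the penultimate node can then be moved anywhere in $Y'\cap K_y$, and any $\sigma$-step appended. This gives an advance.

Suppose $X\ne Y(\psi)$, and take an accepted track to $q$. If its last node can be replaced by $p$, we have a stay. Otherwise its last step is backward along a letter $\sigma$ with $x\sigma\preceq g$.

If $x\sigma=g$, the preceding part is free in $K_g$ by (F1). No child is live there, so we can move the end of that part to $(g,\emptyset)$ and then step to $p$. This gives a stay.

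If $x\sigma\prec g$, the penultimate node is $(x\sigma,Z')$ with $g\in Z'$. Using (F2), delete $g$ from the sets in both of the last two nodes. Simplicity and (F3) give a stay or a retreat, as before. ∎

**Descending the tree.** A *round* starts with a word $g$ and a gate live on $K_g$. It maintains a current word $x\preceq g$, initially $g$. When $x\ne g$, it also maintains a literal of the current gate that carries $g$ at $x$. At each gate, apply the first rule that fits:

1. If $|x|\le2$, stop.
2. If the gate forks on $K_{x^{--}}$, end the round. Start a new round with the word $x^{--}$ at a live child whose subtree has at most half as many gates.
3. If a child is live on $K_g$, move to it and reset $x$ to $g$.
4. Otherwise, move to the child, word and literal given by Lemma 4.8.

Suppose a round ends with $x\ne g$. Read its steps upwards, from its end to the result of its last application of part (a). We call this a *trace* with target $g$. It consists of stays, advances and retreats, visits only prefixes of $g$, and ends at $g^-$.

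**Lemma 4.9.** *If two traces start at the same gate, literal and word, and their targets $g_1,g_2$ have equal length, then $g_1^{--}=g_2^{--}$.*

*Proof.* As long as both continue, the traces use the same gates and literals. We show that their words remain *near*: equal, parent and child, or siblings. Near words with the same phase are equal.

Suppose the first trace advances from $x_1$ to $x_1\sigma$, and the second is at $x_2$ before this step. If $x_2\sigma\notin W$, edges of type 2 put all of $K_{x_2}$ into the new literal. The second trace could then neither stay nor advance. So $x_2\sigma\in W$, and hence $x_2=x_1$. The new words are near.

Suppose the first trace retreats from $x_1\sigma$ to $x_1$, and the second is at $x_2$ after this step. Then $x_2$ is $x_1$, or its parent, child or grandchild. The second trace supplies a node of $Y'\cap K_{x_2}$. If $x_2\sigma\notin W$, edges of type 2 would put the whole fibre of $x_2$ outside the new literal. So $x_2$ has the phase of $x_1$. As the phase determines the length modulo 4, we get $x_2=x_1$.

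Say the first trace ends no later than the second. At that moment the second is at a prefix of $g_2$ near $g_1^-$. Thus $g_1^{--}\preceq g_2$. ∎

**Counting.** For each full $w$, descend from a gate live on $K_w$. Number the rounds $0,\dots,k$. Round $i$ has target $g_i$ and ends at a gate $\psi_i$ and a word $x_i$. We have $k\le\log s$, $g_0=w$ and $g_{i+1}=x_i^{--}$.

By Lemma 4.9, the following data determine $w$:

- The gate $\psi_k$, with at most $s$ choices.
- The set $\{\psi_0,\dots,\psi_{k-1}\}$. On the path from the root to $\psi_k$, the subtree size falls by at least half at no more than $\log s$ steps. So there are at most $s$ choices.
- The set of lengths $\{|g_1|,\dots,|g_k|\}$.
- The word $x_k$, with at most 5 choices.
- For each round, its last literal and the last two letters of $x_i$ and of $g_i$. Given the preceding letters, there are at most 8 choices.

The number of possible sets of lengths is at most
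$$
\sum_{i\le\log s}\binom{4n}{i}\le16^{\log s}\,(17/16)^{4n}\le s^4\,2^{n/2}.
$$
Therefore $2^n\le s^2\cdot s^4\,2^{n/2}\cdot5\cdot8^{\log s+1}=40\,s^9\,2^{n/2}$. This proves Proposition 4.3. ∎

### 4.4 Proof of Proposition 4.4

With difference, one occurrence of a test can constrain several positions of a track, so the gate tree need not be simple. We use a different graph. Let $r=\lfloor\sqrt{n/5}\rfloor\ge1$, and suppose a gate tree for $e'_n$ has $s$ gates, where $4s<2^r$. We derive a contradiction.

**The graph.** Let $u_1,\dots,u_{2^r}$ be the legal words of length $4r-1$ from phase 0 to phase 3. We define *shells* and *cores* recursively.

Every shell has nodes $\mathit{in}$ and $\mathit{out}$, with $\mathit{out}\to_\sigma\alpha\to_\sigma\mathit{in}$ for all letters $\sigma$ and all nodes $\alpha$ of the shell. A shell of rank 0 has no other nodes. A shell of rank $\ell+1$ also has two *ports* $p,q$ and a core $K$, which consists of:

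- disjoint shells $H_1,\dots,H_{2^r}$ of rank $\ell$;
- a node $o$ with a loop for every letter;
- nodes $P_u$ and $N_u$ for all legal words $u$ with $|u|\le4r$, where we write $\top=P_\varepsilon$ and $\bot=N_\varepsilon$.

The *$\sigma$-sources* are $\bot$, $N_\sigma$, and the $P_u$ with $u\sigma$ illegal. Each has a $\sigma$-edge to every node of $K$. The *$\sigma$-sinks* are $\top$, $P_\sigma$, and the $N_u$ with $\sigma u$ illegal. Each has a $\sigma$-edge from every node of $K$. The remaining edges, whenever their ends exist, are
$$
P_u\to_\sigma P_{u\sigma},\qquad N_{\sigma u}\to_\sigma N_u,\qquad
P_{u_j}\to_d\mathit{in}_j,\qquad \mathit{out}_j\to_dN_{u_j},
$$
$$
\mathit{in}\to_{c_1}p\to_d\top,\qquad\bot\to_dq\to_{a_1}\mathit{out}.
$$

The construction has a *symmetry*. Reverse all arrows and words, and exchange $a_i$ with $c_i$, $P$ with $N$, $p$ with $q$, and $\mathit{in}$ with $\mathit{out}$.

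Let $G$ be a shell of rank $r$, with an $S$-loop at its node $\mathit{in}$ and an $M$-loop at its node $\mathit{out}$.

**Lemma 4.10.** *On each shell of rank 0 in $G$, some gate is live.*

*Proof.* First, no legal walk inside a shell leads from $\mathit{in}$ to $\mathit{out}$. We use induction on the rank. Consider a legal walk inside the core that starts at $\top$. After a letter $\sigma$, it is at one of the following:

- $\top$, or a node $P_u$ with $u$ ending in $\sigma$;
- a node $N_u$ with $\sigma u$ illegal;
- a node of some $H_j$ reached legally from $\mathit{in}_j$, and hence different from $\mathit{out}_j$.

None of these is a source for the next letter, so the description persists. The walk never reaches $\bot$. Thus a legal walk from $\mathit{in}$ reaches neither $q$ nor $\mathit{out}$, and $e_n'(G)=\emptyset$.

Now add $\mathit{in}\to_{a_1}\mathit{out}$ in one shell of rank 0. That shell can be crossed by $a_1b_1c_1$. If $H_j$ can be crossed by a word $v$, the enclosing shell can be crossed by
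$$
a_1b_1c_1\,d\,u_j\,d\,v\,d\,u_j\,d\,a_1b_1c_1 .
$$
Since $1+r(2r+2)\le n$, loops at the outermost $\mathit{out}$ extend the crossing of $G$ to a full word. So $e'_n$ becomes true.

Consider a track using the new edge, and a maximal stretch inside the two-node shell that contains it. If $d$ is forward, replace the stretch by $\mathit{in},\dots,\mathit{in},\mathit{out},\dots,\mathit{out}$, switching at an $a_1$-step. If $d$ is backward, use the opposite order. This gives a track of $G$. If no gate were live on the shell, induction over the gates would show that the new edge changes no value, a contradiction. ∎

For a shell $H$, let $m(H)$ be the least subtree size of a gate live on $H$. It exists by Lemma 4.10. We will show that every shell of positive rank contains an $H_j$ with
$$
m(H_j)\ge2m(H).\tag{1}
$$
Applying (1) $r$ times gives $s\ge2^r$, the desired contradiction.

Fix $H$, with core $K$. Call a gate *small* if its subtree has fewer than $2m(H)$ gates. Small gates do not fork on $H$, and we define $Y'$ with respect to $H$. We need two observations about a small gate $\psi$.

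**Rerouting.** Suppose $\omega\in Y'\cap K$ has loops for all letters. If an accepted track enters $K$ from a port by a $d$-step, we may replace that port by $\omega$. Indeed, in that orientation every step into the port is uniform on $H$. We may thus assume that all entries into $K$ are uniform. Any initial part of the track that ends in $K$ can then be rerouted to end at $\omega$, without losing membership in $Y'$: replace its last stretch in $K$ by $\omega,\dots,\omega$.

**Open positions.** Call a position of a track *open* if the part up to it can be changed, within $H$, to end at any node of $K$ without losing membership in $Y'$ at earlier positions. Suppose that either

- (i) $\top\in Y'$, or
- (ii) $Y'\cap K=\emptyset$, the letter $d$ is forward, and $\psi$ is live on $K$.

Consider the last stretch in $K$ of an accepted track ending in $K$. Its initial parts can be rerouted to end at $\top$. In case (i), this is the preceding observation. In case (ii), the track is not free in $K$, so the stretch starts at $\top$ and can stay there. Every backward step from $\top$ is uniform on $K$. We conclude:

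> (†) Every position of that stretch not occupied by $\top$ is open, unless it is reached by a forward $\sigma$-step from a node of $K$ that is not a $\sigma$-source.

**Lemma 4.11.** *Let $\psi$ be small and live on $K$. Then $Y(\psi)$ contains exactly one of $\top$ and $\bot$. If a child is live on $K$, then $Y(\psi)$ and $Y'$ agree on $\top$, $\bot$ and $o$. Otherwise $Y'\cap K=\emptyset$ and $o\notin Y(\psi)$, and $\top\in Y(\psi)$ exactly when $d$ is forward.*

*Proof.* If $K\subseteq Y'$, rerouting makes an accepted track free in $K$, contradicting liveness. By induction and symmetry, we may therefore assume (i) with $\bot\notin Y'$, or (ii).

Rerouting gives $\top\in Y(\psi)$. An accepted track to $\bot$ would end in an open position by (†). As $\bot\notin Y'$, this would give $K\subseteq Y(\psi)$. So $\bot\notin Y(\psi)$.

If $o\in Y'$, rerouting gives $o\in Y(\psi)$. If $o\notin Y'$ and an accepted track ends at $o$, the first position of its final run at $o$ is open. Since $K$ is serial, this again gives $K\subseteq Y(\psi)$, a contradiction. ∎

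Call a literal *normal* if it contains $\top$ but neither $\bot$ nor $o$. It *holds* $(u,v)$ if it contains $P_u$ but not $N_v$. Call $j$ *touched* if a small gate is live on the serial set $J=H_j\cup\{o\}$. To prove (1), it suffices to show that at most $4s$ indices are touched.

Let $j$ be touched, and take a lowest small gate $\psi$ live on $J$. No accepted track is free in $J$. So an accepted track ending in $J$ last enters it either forward from $P_{u_j}$ or backward from $N_{u_j}$. By symmetry, it suffices to bound the indices of the first kind by $2s$.

In such a track we can replace $P_{u_j}$ by $\bot$, because the last letter of $u_j$ is backward. The result is free in $J$ and hence rejected. Thus $P_{u_j}\in Y'$ and $\bot\notin Y'$, and Lemma 4.11 gives $\top\in Y'$.

The position of $P_{u_j}$ is now open by (†). We also obtain free tracks by putting $N_d$ there, or by putting $o$ there and at all later positions. Therefore $Y'$ is normal and holds $(u_j,d)$.

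**Lemma 4.12.** *Let $\chi$ be strictly below $\psi$. Suppose a normal literal $X$ of $\chi$ holds $(u,v)$, where $uv=u_jd$, $|u|\ge2$ and $v\ne\varepsilon$. Then a child of $\chi$ has a normal literal $X'$ for which one of the following holds.*

- *Stay: $X'$ holds $(u,v)$.*
- *Advance: $X=Y(\chi)$, $u=u'\sigma$, $X'$ holds $(u',\sigma v)$, and $X$ contains all $\sigma$-sinks.*
- *Retreat: $X\ne Y(\chi)$, $v=\sigma v'$ with $v'\ne\varepsilon$, $X'$ holds $(u\sigma,v')$, and $X$ contains no $\sigma$-source.*

*Proof.* Here $Y'$ refers to $\chi$. In each case below, normality of the child's literal follows from Lemma 4.11.

Suppose $X=Y(\chi)$. By Lemma 4.11, (†) applies. Take an accepted track to $P_u$. If its last position is open, redirect it to $N_v$ to obtain a stay. Otherwise its last step is $P_{u'}\to_\sigma P_u$. The preceding position is then open, because the last letter of $u'$ is backward.

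If $P_u\in Y'$, let the track end with $P_u\to_\sigma N_v$ instead. This edge exists because $u\sigma$ is illegal. The track is rejected, so $N_v\notin Y'$ and we have a stay.

If $P_u\notin Y'$, let the track end with $N_{\sigma v}\to_\sigma N_v$. Its rejection shows that $Y'$ holds $(u',\sigma v)$. The last node of the original track can also be replaced by any $\sigma$-sink without losing acceptance. This gives an advance.

Now suppose $X\ne Y(\chi)$. Then $\bot,o\in Y'$ by Lemma 4.11. For $|v|\ge2$, the symmetric argument gives a stay or a retreat.

For $v=d$, take an accepted track to $N_d$. By the symmetric form of (†), its last position is open or is reached by a backward $d$-step from $K$. In the latter case, reroute the preceding part to $\mathit{in}_j$. This node lies in $Y'$, because $o$ does and no gate below $\psi$ is live on $J$. In both cases we can end the track at $P_{u_j}$, which gives a stay. ∎

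Apply Lemma 4.12 until $|u|=1$. Read upwards, this gives a trace that starts at some gate with $u\in\{a_1,a_2\}$ and ends with $u=u_j$. There are at most $2s$ possible starts.

Two traces with the same start use the same gates and normal literals. They also keep the same word $u$:

- Suppose one advances by $\sigma$. The new literal contains all $\sigma$-sinks, so the new pair $(\tilde u,\tilde v)$ of the other has $\sigma\tilde v$ legal. Thus $\tilde u$ ends in the same phase as $u\sigma$. As $\tilde u$ is $u$ or a one-letter extension of $u$, it equals $u\sigma$.
- Suppose one retreats from $u\sigma$ to $u$. The new literal omits the $\sigma$-source $P_{u\sigma}$, so the other must retreat as well.

When the shorter trace reaches $u_j$, the other is there too, and so they have the same index $j$. Hence there are at most $2s$ touched indices of each kind. Since $4s<2^r$, some index is untouched. This proves (1) and Proposition 4.4. ∎

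## 5 Path queries

The usual identities for derived features can repeat an operand, as in $e\cap f=e-(e-f)$. Nesting them is expensive, but the repetition can be avoided.

**Theorem 5.1.** *Every inclusion $\mathcal N(F_1)\le^{\rm path}\mathcal N(F_2)$ has cost $O(n^2)$.*

*Proof.* Obtain $\hat e$ from $e$ by replacing projections and coprojections by $id$, and keeping only the first operand of each intersection and difference. Then $e\subseteq\hat e$ on every graph, and $|\hat e|\le|e|$. The only features left in $\hat e$ are converse and diversity, and only if they occur in $e$.

The closure rules defining $\overline F$ are realized by
$$
\pi_1(e)=\bar\pi_1(\bar\pi_1(e))=(e\circ U)\cap id=(e\circ\hat e^{-1})\cap id,
$$
$$
\bar\pi_1(e)=id-\pi_1(e),\qquad e\cap f=e-(\hat e-f),
$$
and the corresponding identities for second projections. Each operand that needs translation occurs once. Each operator of the original expression requires a bounded number of these identities, and so adds $O(n)$ symbols. ∎

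## 6 Boolean queries

We can now classify all boolean inclusions.

**Theorem 6.1.** *Fix a vocabulary of at least nine labels, and suppose $\mathcal N(F_1)\le^{\rm bool}\mathcal N(F_2)$. This inclusion has polynomial cost if and only if*
$$
F_1\subseteq\overline{F_2}\qquad\text{or}\qquad\{\cap,di,\bar\pi\}\subseteq\overline{F_2}.
$$
*Otherwise its cost is $2^{\Theta(n)}$, except possibly when $\overline{F_2}=\{-,\cap,\pi,\bar\pi\}$. In that case it lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$.*

*The upper bounds hold for every fixed vocabulary. The lower bounds hold on finite graphs.*

*Proof.* If $F_1\subseteq\overline{F_2}$, apply Theorem 5.1. Otherwise, Theorem 2.1 gives ${}^{-1}\in F_1\subseteq\{{}^{-1},di,\pi,\bar\pi\}$, $\pi\in\overline{F_2}$ and ${}^{-1}\notin\overline{F_2}$. The cost is then at most $2^{O(n)}$, and $e_n,e'_n\in\mathcal N(F_1)$. There are four cases.

- If $\overline{F_2}$ contains $\cap$, $di$ and $\bar\pi$, apply Proposition 4.1 and then Theorem 5.1.
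- If it lacks $\cap$, it is contained in $\{di,\pi,\bar\pi\}$, and Proposition 4.3 applies.
- If it lacks $\bar\pi$, it also lacks difference, since it contains $\pi$. Proposition 4.2 applies.
- If it lacks $di$, it is contained in $\{\cap,\pi,\bar\pi\}$ or equals $\{-,\cap,\pi,\bar\pi\}$. Apply Proposition 4.3 or 4.4, respectively. ∎

## 7 Further research

The exact cost for the target $\mathcal N(-,\pi)$ remains open. Our proof uses $r$ blocks of the query to force each of $r$ doublings, which accounts for the square root.

We have not minimized the number of labels. In particular, we do not settle the case of a single label, for which the separations of [5] already hold. Encoding labels by paths does not immediately transfer our bounds, because the added nodes may serve as registers.

Finally, the degree of the polynomial in Proposition 4.1 depends on the vocabulary, through Lemma 4.5. We do not know whether one polynomial suffices for all vocabularies.

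## References

1. M. Adler and N. Immerman. An $n!$ lower bound on formula size. *ACM Transactions on Computational Logic* 4(3), 2003.
2. S. Abiteboul and V. Vianu. Computing with first-order logic. *Journal of Computer and System Sciences* 50(2), 1995.
3. M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing* 21(1), 1992.
4. R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21(2), 1974.
5. G. H. L. Fletcher, M. Gyssens, D. Leinders, D. Surinx, J. Van den Bussche, D. Van Gucht, S. Vansummeren and Y. Wu. Relative expressive power of navigational querying on graphs. *Information Sciences* 298, 2015. arXiv:1401.8201.
6. T. French, W. van der Hoek, P. Iliev and B. Kooi. On the succinctness of some modal logics. *Artificial Intelligence* 197, 2013.
7. J. Hellings, C. L. Pilachowski, D. Van Gucht, M. Gyssens and Y. Wu. From relation algebra to semi-join algebra: an approach to graph query optimization. *The Computer Journal* 64(5), 2021.
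8. Y. Nakamura. Expressive power and succinctness of the positive calculus of binary relations. *Journal of Logical and Algebraic Methods in Programming* 127, 2022.
9. M. Otto. Modal and guarded characterisation theorems over finite transition systems. *Annals of Pure and Applied Logic* 130, 2004.
10. R. Paige and R. E. Tarjan. Three partition refinement algorithms. *SIAM Journal on Computing* 16(6), 1987.
11. H. Schnoor. The relative succinctness and expressiveness of modal logics can be arbitrarily complex. arXiv:1410.5993, 2014.
12. Y. Uezato and Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.
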